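# Existence and Finiteness Conditions for Risk-Sensitive Planning: Characterizations and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-sensitive planner compares policies by the limit of the expected utility of their total reward, and this limit can fail to exist. For finite Markov decision process models with rewards of both signs, Liu and Koenig gave sufficient conditions for its existence under stationary policies and conjectured that they suffice for all policies. We derive conditions that are necessary and sufficient for existence under all policies and can be tested in polynomial time. We also settle all five conjectures. Those for convex exponential, concave exponential and bounded utility functions are true. Those for linearly and exponentially bounded utility functions are false, and we determine exactly the utility functions for which they hold.

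## 1 Introduction

Planners that serve risk-sensitive decision makers need to maximize expected utility rather than expected reward. Before one can design such a planner for an infinite horizon, one has to know that its objective is defined. This is clear if all rewards have the same sign. Otherwise, the expected utility can oscillate as the horizon grows. One cannot avoid the problem by considering only stationary policies, since the best action generally depends on the reward accumulated so far.

Liu and Koenig [11] studied this problem for finite Markov decision process models (MDPs) and left five conjectures. In this paper, we characterize the MDPs in which the objective is defined for all policies. We do so for each exponential utility function, for the class of bounded utility functions, and for three classes of unbounded utility functions that do not grow in abrupt bursts. We then show that such bursts are the only way in which the conjectures can fail.

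## 2 Markov Decision Process Models and Values

An MDP has a finite state space $S$, finitely many actions in each state, transition probabilities $P(y|x,a)$ and real rewards $r(x,a,y)$. We call $(x,a)$ a *pair* and let $R>0$ bound the absolute rewards. The state, action and reward at time $t$ are $s_t$, $a_t$ and $r_t$, and the total reward is $w_T=\sum_{t<T}r_t$.

Policies can be randomized and history-dependent, and stationary policies can be randomized. For a given initial state, any use of private randomness, such as drawing one of several policies at the outset, is equivalent to a policy: one chooses each action according to its conditional distribution given the history.

A *utility function* is a non-decreasing function $U:\mathbb R\to\mathbb R$. The values and optimal values are
$$v_U^\pi(s)=\lim_{T\to\infty}E^{s,\pi}[U(w_T)],\qquad v_U^*(s)=\sup_\pi v_U^\pi(s).$$
As in [11], *the values exist* means that the limit exists in $[-\infty,\infty]$ for all $\pi$ and all $s$. The optimal values then exist as well. Negating the rewards and replacing $U(w)$ with $-U(-w)$ negates all expected utilities. We refer to this as *symmetry*. We write $z^\pm=\max(\pm z,0)$.

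A utility function is

- *linearly bounded* if $|U(w)|=O(1+|w|)$,
- *subexponential* if $\log(1+|U(w)|)=o(|w|)$ as $|w|\to\infty$,
- *exponentially bounded*, for given $0<\gamma_-<1<\gamma_+$, if $|U(w)|=O(\gamma_+^w+\gamma_-^w)$, and
- *moderate* if, for some $\Gamma$, $1+|U(w')|\le\Gamma(1+|U(w)|)$ whenever $|w-w'|\le1$.

Bounded, Lipschitz, polynomial and exponential utility functions are all moderate.

## 3 Existing Results

### 3.1 Sufficient Conditions and Conjectures

Let $G=\sum_t r_t^+$ and $L=\sum_t r_t^-$. We keep the labels of [11] for the following conditions, each of which is required for all policies and all initial states.

**C5:** $E[G]$ or $E[L]$ is finite.

**C10** (for $\gamma>1$)**:** $E[\gamma^G]$ or $E[L]$ is finite.

**C12** (for $0<\gamma<1$)**:** $E[G]$ or $E[\gamma^{-L}]$ is finite.

**C15:** $E[\gamma_+^G]$ or $E[\gamma_-^{-L}]$ is finite.

**C16:** $G$ or $L$ is bounded.

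Liu and Koenig show that stationary policies have values under C10 for $U(w)=\gamma^w$, under C12 for $U(w)=-\gamma^w$, and under C5 for bounded and for linearly bounded utility functions [11, Theorems 8, 9, 14, 15]. They conjecture that these four results extend to all policies. Their fifth conjecture, left open even for stationary policies, is that C15 suffices for exponentially bounded utility functions. They also state that C16 suffices for all utility functions and all policies [11, Theorem 17]. We show in Section 7 that this statement needs a correction.

### 3.2 Related Results

We know of no later work that settles the conjectures. Bäuerle and Rieder [3] treat general utility functions for finite horizons and discounted costs. Su, Grand-Clément and Petrik [15] find optimal stationary policies for concave exponential utility functions with rewards of both signs. They assume that the MDP is transient and define the objective as a limit inferior.

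Several of our tools come from earlier work. The matrix formulation of exponential utility and its linear programs go back to [10, 8, 14], and our condition C19 is modeled on the two-level linear programs for average rewards [9]. The four types of recurrent classes in Section 4 are known from weighted and one-counter MDPs [4, 2, 1]. In particular, Baier et al. [2] decide in polynomial time whether the total reward can diverge in an end component. Turning a solution of a linear program into a supermartingale is standard in that area [5], and the martingale approach to central limit theorems for controlled chains is due to Mandl [12].

## 4 New Results: Overview

Theorem 3 treats exponential utility functions and Theorem 4 treats bounded ones. Theorem 5 passes from bounded utility functions to any prescribed growth, and Theorems 6–8 make it explicit for three kinds of growth. Theorem 9 settles the conjectures, and Theorem 10 concerns testing.

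Besides Farkas' lemma and basic facts about finite Markov chains and MDPs [13], we use the following results.

- An *end component* is a set of pairs that is closed under transitions and strongly connected. The maximal end components (MECs) have disjoint state sets and can be found in polynomial time. Under every policy, almost surely only finitely many steps use pairs outside the MECs [7].
- A nonnegative supermartingale that starts at $1$ ever reaches $c$ with probability at most $1/c$ (Ville's inequality).
- If a martingale $X_t$ has bounded increments whose conditional variances have averages converging in probability to a constant $\sigma^2$, then $X_T/\sqrt T$ converges in distribution to $N(0,\sigma^2)$ [6].

### 4.1 Flows

Fix $\gamma>0$ and let $D_a(x,y)=P(y|x,a)\gamma^{r(x,a,y)}$. A *weighting* is a nonnegative function $\mu$ on pairs, and $|\mu|$ is its sum. For a function $g$ on states, let $D_ag(x)=\sum_yD_a(x,y)g(y)$. Define
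$$\hat\mu(x)=\sum_a\mu(x,a),\qquad (\mu D)(y)=\sum_{x,a}\mu(x,a)D_a(x,y),$$
$$\partial\mu=\mu D-\hat\mu,\qquad \Delta g(x,a)=D_ag(x)-g(x).$$
Then $\langle\partial\mu,g\rangle=\langle\mu,\Delta g\rangle$. The decision rule of $\mu$ is $\pi_\mu(a|x)=\mu(x,a)/\hat\mu(x)$, chosen arbitrarily where $\hat\mu(x)=0$.

A *flow* is a sequence of weightings with $\hat\mu_{t+1}=\mu_tD$. Every policy and initial state yield the flow
$$\mu_t(x,a)=E[\gamma^{w_t};\,s_t=x,\,a_t=a].$$
Conversely, every flow is a nonnegative combination of such flows: use $\pi_{\mu_t}$ at time $t$, and weight the initial states by $\hat\mu_0$.

A *circulation* is a weighting with $\partial\mu=0$. The states in its support are closed under the pairs in its support. Let $\bar D(x,y)=\sum_a\pi_\mu(a|x)D_a(x,y)$ on these states, let $f$ be a function on them, and let $u_k=\bar D^kf$. The powers of $\bar D$ are bounded since $\hat\mu\bar D=\hat\mu$. We call $\mu$ *steady for $f$* if $u_k$ converges and
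$$D_au_k(x)=u_{k+1}(x)\quad\text{for all $k\ge0$ and all $(x,a)$ in the support of $\mu$.}\tag{1}$$

Lemma 1 shows that a circulation that is not steady can be made to oscillate. Its proof perturbs one action sinusoidally.

**Lemma 1.** *Let $\mu\ne0$ be a circulation. If $\langle\hat\mu_t,f\rangle$ converges for every bounded flow within the support of $\mu$, then $\mu$ is steady for $f$.*

*Proof.* Following $\pi_\mu$ from each state shows that $u_k$ converges. Fix $(x,a)$ in the support and let $d=D_a(x,\cdot)-\bar D(x,\cdot)$. Let $z=e^{i\theta}\neq\pm1$ not be an eigenvalue of $\bar D$. Define $\eta=d(zI-\bar D)^{-1}$ and
$$\xi(y,a')=\eta(y)\pi_\mu(a'|y)+1_{y=x}\big(1_{a'=a}-\pi_\mu(a'|x)\big).$$
Then $\hat\xi=\eta$ and $\xi D=\eta\bar D+d=z\eta$. Hence $\mu+\epsilon\operatorname{Re}(z^t\xi)$ is a bounded flow for small $\epsilon>0$, and $\operatorname{Re}(z^t\eta f)$ converges. Since $z\ne\pm1$, this forces $\eta f=0$.

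The rational function $d(zI-\bar D)^{-1}f$ thus has infinitely many zeros and vanishes identically. Its expansion at infinity is $\sum_kz^{-k-1}du_k$, which gives (1). ∎

### 4.2 Recurrent Classes

Now let $\gamma=1$, and let $\bar r(x,a)$ be the expected immediate reward. A *class* is a recurrent class of a stationary policy, identified with its stationary distribution $\mu$ on pairs. Every nonzero circulation is a positive combination of classes with disjoint state sets, namely recurrent classes of its own decision rule.

A class is *positive* or *negative* if its mean $\langle\mu,\bar r\rangle$ is. If the mean is zero, then Poisson's equation gives a *potential* $h$ such that $w_t+h(s_t)$ is a martingale under $\pi_\mu$. The *variance* $\sigma^2$ of the class is the stationary mean square of the increments of this martingale, and $w_T/\sqrt T$ converges in distribution to $N(0,\sigma^2)$. The class is *diffusive* if $\sigma>0$. It is *balanced* if $\sigma=0$, that is, if $r(x,a,y)=h(x)-h(y)$ on all of its transitions.

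Let $M$ be a MEC or the sub-MDP $M_s$ of all states reachable from $s$. We call $M$

- *losing* if each of its classes is negative or balanced,
- *winning* if each is positive or balanced, and
- *uniformly diffusive* if all are diffusive with the same variance.

A pair is *neutral* if it belongs to a balanced class. Let $\chi$ be the indicator of the non-neutral pairs and $N_T=\sum_{t<T}\chi(s_t,a_t)$. Lemma 2 is a tail bound that holds uniformly over all policies.

**Lemma 2.** *Let $M$ be losing. Then its neutral pairs are the pairs of balanced classes with disjoint state sets, which we call the maximal ones. There is a function $h$ such that neutral steps do not change $w_t+h(s_t)$. There are $C,\kappa,\lambda>0$ such that, for all policies within $M$, all initial states in $M$ and all real $z$,*
$$P(w_t+\kappa N_t\ge z\text{ for some }t)\le Ce^{-\lambda z}.\tag{2}$$

*Proof.* No class has positive mean. Thus every circulation with mean zero decomposes into balanced classes. Applying this to a sum of balanced classes that covers the neutral pairs proves the first claim.

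The cone of circulations is finitely generated, and each generator has negative mean or uses only neutral pairs. Hence, for some $\kappa>0$, all circulations satisfy $\langle\mu,\bar r+2\kappa\chi\rangle\le0$. Farkas' lemma gives an $h$ with $\bar r+2\kappa\chi+\Delta h\le0$. On a balanced class with potential $h'$, we have $\Delta(h-h')\le0$, so $h-h'$ is constant there. This proves the second claim.

The increments of $X_t=w_t+h(s_t)+\kappa N_t$ vanish at neutral steps. At all other steps they are bounded and have conditional mean at most $-\kappa$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $e^{\lambda(X_t-X_0)}$ is a supermartingale for small $\lambda>0$. Ville's inequality gives (2). ∎

We use three consequences of (2).

**(L1)** Almost surely, $N_t\to\infty$ implies $w_t\to-\infty$.

**(L2)** For each $b$, the expected number of non-neutral steps taken while $w_t\ge b$ is at most $\sum_{k\ge0}Ce^{-\lambda(b+\kappa k)}<\infty$.

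**(L3)** There is a $B>0$ such that $P(\sup_tw_t\le B)\ge1/2$ for all policies and initial states.

## 5 Exponential Utility Functions

Let $U(w)=\gamma^w$ with $\gamma>1$ or $U(w)=-\gamma^w$ with $0<\gamma<1$, and form flows with this $\gamma$. The values exist iff $|\mu_t|$ converges in $[0,\infty]$ for every flow.

Let $Z$ be the set of states $x$ for which some weighting $\nu$ satisfies $\partial\nu\le-1_{\{x\}}$. From these states the agent can drive $E[\gamma^{w_T}]$ to zero. A pair is *internal* if its state and all of its successors are in $Z$. C19 rules out building up weight in $Z$ and then discarding it, and C20 rules out bounded oscillations.

**C19:** There are no weightings $\nu$ and $\mu\ne0$ such that $\mu$ is supported on internal pairs, $\partial\mu\ge0$, $\partial\nu\ge\hat\mu$ on $Z$, and $\partial\nu=0$ outside $Z$.

**C20:** Every nonzero circulation is steady for the constant function $1$.

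**Theorem 3.** *For an exponential utility function, the values exist iff C19 and C20 hold.*

*Proof.* Assume that the values exist. Lemma 1 gives C20.

To obtain C19, add the weightings that define $Z$ to get a $\nu^0$ with $\partial\nu^0\le-1_Z$. Let $\pi^0=\pi_{\nu^0}$ and $Q(x,y)=\sum_a\pi^0(a|x)D_a(x,y)$. Then $\sum_t1_ZQ^t\le\hat\nu^0$. If $y$ is reachable from $Z$ under $\pi^0$, then the flow of $\pi^0$ from $y$ therefore has a finite sum $\nu$. This sum satisfies $\partial\nu=-1_{\{y\}}$, so $y\in Z$. Thus $\pi^0$ never leaves $Z$, and $\sum_tQ^t$ converges on $Z$.

Suppose that $\nu$ and $\mu$ violate C19. We build a flow with $\hat\mu_t=\hat\nu+\rho_t$, where $\rho_0=0$ and each $\rho_t\ge0$ is supported on $Z$. If $\rho_t\ge k\hat\mu$ for some $k\geq 0$, we can use the weighting $\nu+k\mu$ and distribute the remaining weight according to $\pi^0$. This gives
$$\rho_{t+1}=\partial\nu+k\mu D+(\rho_t-k\hat\mu)Q\ge(k+1)\hat\mu.$$
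Using $k=0,1,2,\dots$ in succession makes $|\mu_t|$ arbitrarily large. Using $k=0$ repeatedly makes $\rho_t$ approach $\partial\nu\sum_jQ^j$ from any starting point. Alternating these phases yields $\liminf|\mu_t|<\infty=\limsup|\mu_t|$, a contradiction.

Conversely, assume C19 and C20, and consider a flow with $\liminf|\mu_t|<\infty$. We show in three steps that $|\mu_t|$ converges.

*The weight of the non-internal pairs is bounded.* For each $x\notin Z$, Farkas' lemma gives a $b_x\ge0$ with $\Delta b_x\ge0$ and $b_x(x)>0$. The sequence $\langle\hat\mu_t,b_x\rangle$ is non-decreasing and has a bounded subsequence. Thus the weight outside $Z$ is bounded. Each non-internal pair at a state of $Z$ sends a fixed positive multiple of its weight outside $Z$, so its weight is bounded too.

*The total weight is bounded.* By Farkas' lemma, C19 implies that there are functions $g$ and $h$ on $S$ such that $g\ge0$ on $Z$, $h\ge0$, and
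$$\Delta g\le0\ \text{ on all pairs},\qquad \Delta h(x,a)\le g(x)-1\ \text{ on internal pairs}.$$
(The weightings $\nu$ and $\mu$ of C19 are the multipliers of these two families of inequalities.) The sequence $\langle\hat\mu_t,g\rangle$ is non-increasing. By the first step, $\sum_{x\in Z}\hat\mu_t(x)g(x)$ is therefore bounded. Hence $H_t=\langle\hat\mu_t,h\rangle$ satisfies
$$0\le H_{t+1}\le H_t-|\mu_t|+C$$
for some constant $C$. Since $|\mu_t|\ge H_t/(1+\max h)$, the sequence $H_t$ is bounded. So is $|\mu_t|\le H_t+C$.

*The total weight converges.* Sums of circulations are circulations, so some circulation has a support $K$ that contains all others. Farkas' lemma gives a $g'$ with $\Delta g'\ge1_{K^c}$. Thus
$$\sum_t\langle\mu_t,1_{K^c}\rangle\le\sup_T\langle\hat\mu_T-\hat\mu_0,g'\rangle<\infty.$$
Let $u_k=\bar D^k1$ for this circulation, and let $u_k=1$ on the states outside its support. By C20, $u_k$ converges. Telescoping and (1) give
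$$|\mu_T|=\langle\hat\mu_0,u_T\rangle+\sum_{t<T}\sum_{(x,a)\notin K}\mu_t(x,a)\big(D_au_{T-t-1}(x)-u_{T-t}(x)\big),$$
which converges by dominated convergence. ∎

For example, the MDP in Figure 3 of [11] has the circulation $(1,1,3)$ and violates C20. A single state whose two actions have rewards $+1$ and $-1$ violates C19.

## 6 General Utility Functions

From now on, flows and circulations are formed with $\gamma=1$ unless we say otherwise.

### 6.1 Bounded Functions

Within a balanced class, the total reward takes only finitely many values. C21 says that the agent cannot influence their distribution and that this distribution settles down. C22 says that the agent cannot keep changing the probability that the total reward is large.

**C21:** For each balanced class and each initial state in it, the distribution of each $w_T$ is the same for all policies that use only pairs of the class, and it converges as $T\to\infty$.

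**C22:** Every MEC is losing, winning or uniformly diffusive.

**Theorem 4.** *The values exist for all bounded utility functions iff C21 and C22 hold.*

*Proof of sufficiency.* We first consider policies within one MEC. Since
$$E[U(w_T)]=\inf U+\int_{\inf U}^{\sup U}P(U(w_T)>y)\,dy,$$
it suffices to show that $P(w_T\in I)$ converges for every half-line $I=(c,\infty)$ or $[c,\infty)$.

Let the MEC be losing. If $x$ is in a maximal balanced class, let $u_k(x,w)$ be the probability that $w+w_k\in I$ when one starts in $x$ and uses only neutral pairs. For all other $x$, let $u_k(x,w)=1_I(w)$. By C21, $u_k$ is well defined and converges pointwise. We have
$$P(w_T\in I)=u_T(s_0,0)+\sum_{t<T}E\big[u_{T-t-1}(s_{t+1},w_{t+1})-u_{T-t}(s_t,w_t)\big].$$
Each summand converges as $T\to\infty$. Neutral steps contribute zero in conditional expectation. Sequences of neutral steps have bounded total reward, so there is a $b$ such that both terms in the bracket vanish if $w_t<b$. The summand for $t$ is thus bounded in absolute value by the probability that step $t$ is non-neutral and $w_t\ge b$. These probabilities are summable by (L2), and dominated convergence applies. Winning MECs follow by symmetry.

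Let the MEC be uniformly diffusive with variance $\sigma^2$. It has a circulation with full support, so its circulations span the kernel of $\partial$. They are all orthogonal to $\bar r$, and hence $\bar r+\Delta h=0$ for some $h$. Then $w_t+h(s_t)$ is a martingale under every policy. Let $q(x,a)$ be the variance of its increment at $(x,a)$. All circulations are orthogonal to $q-\sigma^2$, so $q-\sigma^2=\Delta h'$ for some $h'$. Consequently, $\sum_{t<T}(q(s_t,a_t)-\sigma^2)$ differs by a bounded amount from a martingale with bounded increments and is $o(T)$ in probability. The central limit theorem gives $P(w_T\in I)\to1/2$.

Now let $\pi$ be arbitrary, and let $\epsilon_t$ be the probability that it uses a pair outside the MECs at time $t$ or later. Then $\epsilon_t\to0$. Let $\pi^t$ follow $\pi$ until it is first about to do so, and from then on stay within the current MEC if there is one. For $T\ge t$,
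$$\big|E^{\pi}[U(w_T)]-E^{\pi^t}[U(w_T);\,s_t\text{ is in a MEC}]\big|\le2\epsilon_t\sup|U|.$$
Conditioning on the finitely many histories of length $t$ shows that the second expectation converges as $T\to\infty$. Hence the first one is a Cauchy sequence.

*Proof of necessity.* In a balanced class with potential $h$, we have $w_T=h(s_0)-h(s_T)$. Let $f$ be the indicator of a level set of $h$. For each initial state, $f(s_T)$ is a difference of two bounded utility functions of $w_T$. Lemma 1 therefore shows that the class is steady for $f$. By (1) and backward induction, $E[f(s_T)]=u_T(s_0)$ for all policies within the class. This gives C21.

For C22, fix a MEC. Call $p$ *attainable* if, for all of its states $x$ and all real $c$, there are policies $\pi_T$ within it such that $P^{x,\pi_T}(c+w_T>0)\to p$. At most one number is attainable. Otherwise, we could alternate between two such numbers in sufficiently long stages and make $P(w_T>0)$ oscillate, since only finitely many states and total rewards are possible at the start of each stage.

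The agent can almost surely reach any class of the MEC and then follow its decision rule. A negative, diffusive or positive class thus makes $0$, $1/2$ or $1$ attainable, respectively. Hence at most one of these three types occurs.

If the MEC violates C22, then all of its classes therefore have mean zero, and two of them have variances $\sigma_1^2>\sigma_2^2\ge0$. Let $\pi_T$ move to the first class and switch to the second one at time $\lfloor T/2\rfloor$ iff the total reward is then positive. For independent standard normal variables $\xi$ and $\xi'$, this attains
$$P(\xi>0,\ \sigma_1\xi+\sigma_2\xi'>0)+P(\xi<0,\ \xi+\xi'>0)>P(\xi+\xi'>0)=\tfrac12.$$
Since $1/2$ is attainable too, we have a contradiction. ∎

For example, an agent that has to bet on a fair coin forever satisfies C22 if the stake is fixed. It violates C22 if it can choose between two stakes.

### 6.2 Functions with Prescribed Growth

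An *envelope* $\Phi$ is a utility function that is unbounded from above and from below. We call $U$ *$\Phi$-bounded* if $|U|=O(1+|\Phi|)$. Theorem 5 shows that only one of the two tails has to be controlled. Its proof shows that the other tail is then either dominated or contributes an infinite limit.

**C23:** For all $\pi$ and $s$, at least one of the sequences $(\Phi(w_T)^+)_T$ and $(\Phi(w_T)^-)_T$ is uniformly integrable.

**Theorem 5.** *Let $\Phi$ be an envelope.*

**a.** *Assume that C21 and C23 hold and $U$ is $\Phi$-bounded. Then $v_U^\pi(s)$ exists whenever $U$ is moderate or $\pi$ is stationary.*

**b.** *If $\Phi$ is moderate and the values exist for all moderate $\Phi$-bounded utility functions, then C21 and C23 hold.*

*Proof of a.* Fix $s$. One of the two sequences in C23 is uniformly integrable for all policies, since otherwise a mixture of two policies would violate C23. By symmetry, let it be the first one. A positive or diffusive class in $M_s$ would yield a policy and a $c>0$ with $\liminf_TP(w_T>b)\ge c$ for all $b$, contradicting uniform integrability. Hence $M_s$ is losing, and Theorem 4 applies to it.

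Truncation and uniform integrability now show that $E[U(w_T)^+]$ has a finite limit. Let $\phi=U^-$, which is non-increasing. If $E[\sup_t\phi(w_t)]$ is finite, then $E[\phi(w_T)]$ converges for the same reason. We assume that it is infinite and show that $E[\phi(w_T)]\to\infty$.

Applying (L3) at the first time $t$ with $\phi(w_t+B)>y$ gives
$$P(\phi(w_T)>y)\ge\tfrac12P\big(\max_{t\le T}\phi(w_t+B)>y\big).$$
By integration over $y$ and monotone convergence, it thus suffices to prove
$$E\big[\sup_t\phi(w_t+B)\big]=\infty.\tag{3}$$
If $U$ is moderate, then $\phi(w)=O(1+\phi(w+B))$, and (3) follows.

Let $\pi$ be stationary. Let $S^-$ be the set of states that lie on a closed walk with positive probability under $\pi$ and negative total reward. Let $\tau$ be the time of the first visit to $S^-$. For $t\le\tau$, erasing closed subwalks, all of which have nonnegative reward, shows that $w_t\ge-|S|R$. Fix $y>\phi(-|S|R)$ and let
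$$F(x,w)=P^{x,\pi}\big(\sup_t\phi(w+w_t)>y\big).$$
From each $x\in S^-$, the chain begins with a fixed closed walk of reward at most $-B$ with probability at least some $c>0$ that does not depend on $y$. Thus $F(x,w+B)\ge cF(x,w)$ on $S^-$. By the strong Markov property,
$$F(s,B)\ge E[F(s_\tau,w_\tau+B);\tau<\infty]\ge cE[F(s_\tau,w_\tau);\tau<\infty]=cF(s,0).$$
Integration over $y$ again gives (3).

*Proof of b.* Bounded utility functions are moderate and $\Phi$-bounded, so Theorem 4 gives C21. Suppose that C23 fails for $\pi$ and $s$. Since each $w_T$ is bounded, there is a $\delta>0$ such that, for all $b$,
$$\limsup_TE[\Phi(w_T)^+;w_T>b]>3\delta,\qquad\limsup_TE[\Phi(w_T)^-;w_T<-b]>3\delta.$$
Let $\Gamma$ strictly exceed a constant with which $\Phi$ is moderate. For $b$ with $\Phi(b)\ge0$, let $V_b(w)=0$ for $w\le b$ and
$$V_b(w)=\min(\Phi(w),\Gamma^{w-b}-1)\quad\text{for }w>b.$$
Then $V_b$ is moderate with constant $\Gamma$ and equals $\Phi$ for large $w$. Hence $\limsup_TE[V_b(w_T)]>3\delta$.

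We define bounded utility functions $U_j$, starting with $U_0=0$. Let $c_j=v_{U_j}^\pi(s)$. Choose $T_j$, larger than all times chosen before, such that $|E[U_j(w_T)]-c_j|<\delta$ for all $T\ge T_j$. Choose $b>RT_j+1$ such that $\Phi(b)$ and $-\Phi(-b)$ are at least $\sup|U_j|$. If $c_j\le0$, choose $T_j'>T_j$ with $E[V_b(w_{T_j'})]>3\delta$ and set
$$U_{j+1}(w)=U_j(w)+V_b(\min(w,RT_j')).$$
If $c_j>0$, lower $U_j$ on $(-\infty,-b)$ by the symmetric construction.

The pointwise limit $U$ is a utility function with $|U|\le2|\Phi|$. It is moderate, since at most one of the added terms varies on any interval of length one and the terms on each side of zero have the same sign. It agrees with $U_j$ on $[-RT_j,RT_j]$ and with $U_{j+1}$ on $[-RT_j',RT_j']$.

The expected utilities at $T_j$ and $T_j'$ therefore differ by more than $\delta$, so there is no finite limit. An infinite limit would also be the limit of $c_j$. This is impossible, since $c_{j+1}\ge c_j$ if $c_j\le0$ and $c_{j+1}\le c_j$ if $c_j>0$. Thus $v_U^\pi(s)$ does not exist, a contradiction. ∎

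### 6.3 Linearly Bounded Functions

For linear and subexponential growth, C23 becomes a condition on the classes. In this case we can also say exactly when the optimal values are finite.

**C24:** For all $s$, $M_s$ is losing or winning.

**Theorem 6.** *The values exist for all moderate linearly bounded utility functions iff C21 and C24 hold. They then exist for every moderate subexponential $U$, and the following statements hold for such $U$.*

**a.** *If $M_s$ is losing, then $v_U^*(s)$ is finite iff $U$ is bounded from below or some policy reaches a state of a balanced class from $s$ with probability one.*

**b.** *If $M_s$ is not losing, then $v_U^*(s)$ is finite iff $U$ is bounded from above.*

*Proof.* The first paragraph of the proof of Theorem 5a shows that C23 implies C24. Necessity thus follows from Theorem 5b with $\Phi(w)=w$.

Conversely, a subexponential $U$ is $\Phi$-bounded for the subexponential envelope $\Phi(w)=U(w)-U(0)+w$. If $M_s$ is losing, then (2) bounds $E[\sup_t\Phi(w_t)^+]$ uniformly over all policies. The winning case is symmetric. Hence C23 holds, and Theorem 5a applies.

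In case a, the values are uniformly bounded from above. If no policy reaches the balanced classes almost surely, then (L1) shows that $w_t\to-\infty$ with positive probability under every policy. The optimal value is then $-\infty$ iff $U$ is unbounded from below. If some policy reaches them almost surely, then a stationary one does [13], and its hitting time has a geometric tail. Following it and afterwards using only neutral pairs gives a finite value, since $U$ is subexponential.

In case b, $M_s$ is winning and has a positive class. The values are uniformly bounded from below, and some policy has $w_t\to\infty$ with positive probability. The claim follows. ∎

Unlike C5, C24 allows gains and losses to recur together. An example is an unfavorable bet that the agent can repeat until it decides to quit.

### 6.4 Exponentially Bounded Functions

For exponential growth, C23 becomes a system of linear inequalities.

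**C25:** For all $s$, either $M_s$ is losing and some $g\ge0$ satisfies $\Delta g\le-\chi$ on $M_s$ for $\gamma=\gamma_+$, or $M_s$ is winning and the same holds for $\gamma=\gamma_-$.

**Theorem 7.** *The values exist for all moderate exponentially bounded utility functions iff C21 and C25 hold.*

*Proof.* We apply Theorem 5 to the moderate envelope $\Phi(w)=\gamma_+^w-\gamma_-^w$. By symmetry and the first paragraph of its proof, it suffices to show the following for a losing $M_s$ and $\gamma=\gamma_+$: the function $g$ exists iff $(\gamma^{w_T})_T$ is uniformly integrable for all policies from $s$.

If $g$ exists, then telescoping gives $E[\sum_t\gamma^{w_t}\chi(s_t,a_t)]\le g(s)$. Neutral steps do not change $w_t+h(s_t)$, so $\sup_t\gamma^{w_t}$ is at most a constant multiple of $1+\sum_t\gamma^{w_t}\chi(s_t,a_t)$. It is thus integrable.

If $g$ does not exist, then Farkas' lemma gives a weighting $\nu$ on $M_s$ with $\partial\nu\ge0$ and $\langle\nu,\chi\rangle>0$. The flow of $\pi_\nu$ with $\mu_0=\nu$ satisfies $\mu_t\ge\nu$ for all $t$. From some state $x$ of $M_s$, therefore, $E[\gamma^{w_t}\chi(s_t,a_t)]$ does not tend to zero. The integrand tends to zero almost surely by (L1), so uniform integrability fails from $x$. It also fails from $s$ for a policy that reaches $x$ at some fixed time with positive probability and then follows $\pi_\nu$. ∎

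### 6.5 Bounded Total Rewards

Without a bound on the growth, the total reward itself has to be bounded on one side.

**C26:** No $M_s$ contains both a cycle with positive total reward and a cycle with negative total reward.

**Theorem 8.** *The values exist for all moderate utility functions iff C21 and C26 hold.*

*Proof.* If $M_s$ has no positive cycle, then $w_T\le|S|R$, and symmetrically for negative cycles. Thus C26 implies C23 for every envelope, including $U(w)-U(0)+w$, and Theorem 5a applies.

If $M_s$ has cycles of both signs, consider the policy that chooses actions uniformly at random. The probability of traversing a given cycle $n$ times in a row decreases only geometrically. For large $\gamma$, both $E[\gamma^{w_T}]$ and $E[\gamma^{-w_T}]$ are therefore unbounded. Then C23 fails for the moderate envelope $\gamma^w-\gamma^{-w}$. Necessity now follows from Theorem 5b. ∎

## 7 The Conjectures

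We say that a condition *suffices for $U$* if the values for $U$ exist in every MDP that satisfies it. Theorem 9 determines the utility functions for which the conditions of Section 3.1 suffice. Its proof combines Theorem 5 with two small counterexamples.

**Theorem 9.**

**a.** *C10 suffices for $U(w)=\gamma^w$, and C12 suffices for $U(w)=-\gamma^w$.*

**b.** *C5 suffices for $U$ iff $U$ is subexponential and moderate. In particular, it suffices for all bounded utility functions.*

**c.** *C15 suffices for an exponentially bounded $U$ iff $U$ is moderate.*

**d.** *C16 suffices for $U$ iff $U$ is moderate.*

*For stationary policies, the sufficiency statements in b–d hold even if $U$ is not moderate.*

*Proof of sufficiency.* Each of the conditions implies C5. Under C5, no class has rewards of both signs. All rewards in a balanced class are thus zero, and C21 holds. Since $-L\le w_T\le G$, C23 follows

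- from C10 for $\Phi(w)=w+\gamma^w$,
- from C12 for $\Phi(w)=w-\gamma^w$,
- from C15 for $\Phi(w)=\gamma_+^w-\gamma_-^w$,
- from C16 for every envelope, and
- from C5 for $\Phi(w)=w$, and hence, by the proof of Theorem 6, for every subexponential envelope.

Theorem 5a now gives all sufficiency statements, including those for stationary policies.

*Proof of necessity.* We can assume that $U(0)=0$. Suppose first that $U$ is not moderate, and let $u(n)=-U(-n)$. By symmetry and monotonicity, we can assume that $(1+u(n))/(1+u(n-1))$ is unbounded over the positive integers. Choose $n_1\ge2$ and $n_{k+1}\ge n_k+2$ with
$$u(n_k)\ge2^k\big(1+u(n_k-1)\big),$$
and let $p_k=1/u(n_k)\le2^{-k}$.

Consider an MDP with two states. In the initial state, the agent can *pay*, which yields $-1$ and leaves the state unchanged. It can also *quit*, which yields $+1$ and leads to an absorbing state with zero reward. Since $G\le1$, this MDP satisfies C16, C15 and C5.

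With probability $p_k$, the policy pays $n_k$ times and then quits. With the remaining probability, it pays once and then quits, which contributes zero for $T\ge2$. Branch $k$ contributes $1$ to $-E[U(w_T)]$ at $T=n_k$. It contributes at most $2^{-k}$ at all other times, and exactly $p_ku(n_k-1)$ for $T>n_k$. Let $c=\sum_kp_ku(n_k-1)$. By dominated convergence, the expected utility tends to $-c-1$ along $T=n_k$ and to $-c$ along $T=n_k+1$. The value does not exist.

Suppose now that $U$ is not subexponential. By symmetry, we can assume that $U(n)\ge\gamma^n$ for some $\gamma>1$ and infinitely many positive integers $n$. Fix $1/\gamma<q<1$ and choose $n_k\geq1$ with $q^{n_k}U(n_k)\ge2^k$.

Consider an MDP with two states, in each of which the agent can stay with reward $0$ (*rest*) or with reward $-1$ (*pay*). In the initial state it can also *gamble*. With probability $q$, it then receives $+1$ and stays. Otherwise, it receives $0$ and moves to the other state. C5 holds since $E[G]\le q/(1-q)$.

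Let $t_1=0$ and $t_{k+1}=t_k+2n_k$. With probability $2^{-k}$, the policy rests until time $t_k$, gambles until it has won $n_k$ times or changed state, pays back its winnings, and then rests forever. The total reward is never negative. The expected utility is zero at each $t_k$ and at least one at each $t_k+n_k$, so the value does not exist. ∎

For example, let $U(w)=0$ for $w>-1$ and $U(w)=-k!$ for $-(k+1)!<w\le-k!$ and $k\ge1$. This utility function satisfies $|U(w)|\le|w|$ but is not moderate. It thus refutes the conjectures for linearly and exponentially bounded utility functions as well as Theorem 17 of [11]. Interpolating it linearly between the integers and adding $\tanh w$ gives a continuous and strictly increasing counterexample.

## 8 Testing the Conditions

The explicit conditions above reduce to linear programming and linear algebra. We assume that the probabilities, the rewards and, for C19, C20 and C25, the numbers $D_a(x,y)$ are given as rational numbers.

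**Theorem 10.** *Each of the existence criteria in Theorems 3, 4, 6, 7 and 8 can be decided in polynomial time.*

*Proof.* We first test whether a given circulation is steady for a given $f$. By the Cayley–Hamilton theorem, it suffices to check (1) for $k<|S|$. The matrix $\bar D$ is nonnegative and has bounded powers. Its eigenvalues of modulus one are therefore semisimple and, by the Perron–Frobenius theorem, roots of unity of order at most $|S|$. Hence $u_k$ converges iff the minimal polynomial of the vector $f$ under $\bar D$ is coprime to $1+z+\dots+z^{j-1}$ for all $2\le j\le|S|$.

Linear programs determine $Z$, decide C19 and find a circulation with maximal support. The proof of Theorem 3 uses C20 only for this circulation, so one steadiness test suffices.

A sub-MDP is losing iff no circulation has positive mean and all classes of a zero-mean circulation with maximal support are balanced. This can be tested with linear programs and also yields the neutral pairs. The test for winning is symmetric. A MEC is uniformly diffusive iff the linear systems $\bar r+\Delta h=0$ and $q-\sigma^2=\Delta h'$ can be solved in turn with $\sigma^2>0$. These tests decide C22 and C24 and, with further linear programs, C25. Shortest-path computations decide C26.

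Each of C24–C26 implies C22. Under C22, the pairs of every balanced class lie within a maximal balanced class of a losing or winning MEC. Thus C21 holds iff each of these maximal classes is steady for the indicators of the level sets of its potential. ∎

## 9 Conclusions

We have characterized when the expected utilities of the total reward exist for all policies. Table 1 summarizes the results. Its third column refers to individual utility functions under the conditions of [11]. Its last column gives the exact condition on the MDP, for each single function in the first two rows and for all moderate functions of the given kind in the other rows.

Table 1: Existence of the Values for All Policies

| Kind of Utility Functions | Condition in [11] | Does It Suffice? | Exact Condition |
|---|---|---|---|
| Convex Exponential | C10 | yes | C19 and C20 |
| Concave Exponential | C12 | yes | C19 and C20 |
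| Bounded | C5 | yes | C21 and C22 |
| Linearly Bounded | C5 | iff moderate | C21 and C24 |
| Exponentially Bounded | C15 | iff moderate | C21 and C25 |
| General | C16 | iff moderate | C21 and C26 |

We have not characterized existence for a single non-exponential utility function in a single MDP, where the two tails can cancel. Another question for future work is when the optimal values are attained.

## References

[1] M. Ajdarów and A. Kučera. Asymptotic complexity estimates for probabilistic programs and their VASS abstractions. arXiv:2307.04707, 2023.

[2] C. Baier, N. Bertrand, C. Dubslaff, D. Gburek, and O. Sankur. Stochastic shortest paths and weight-bounded properties in Markov decision processes. In *Proceedings of LICS*, 2018. arXiv:1804.11301.

[3] N. Bäuerle and U. Rieder. More risk-sensitive Markov decision processes. *Mathematics of Operations Research*, 39(1):105–120, 2014.

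[4] T. Brázdil, V. Brožek, K. Etessami, A. Kučera, and D. Wojtczak. One-counter Markov decision processes. In *Proceedings of SODA*, 2010. arXiv:0904.2511.

[5] T. Brázdil, K. Chatterjee, A. Kučera, P. Novotný, and D. Velan. Deciding fast termination for probabilistic VASS with nondeterminism. arXiv:1907.11010, 2019.

[6] B. M. Brown. Martingale central limit theorems. *Annals of Mathematical Statistics*, 42(1):59–66, 1971.

[7] L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

[8] E. V. Denardo and U. G. Rothblum. Optimal stopping, exponential utility, and linear programming. *Mathematical Programming*, 16:228–244, 1979.

[9] A. Hordijk and L. C. M. Kallenberg. Linear programming and Markov decision chains. *Management Science*, 25(4):352–362, 1979.

[10] R. A. Howard and J. E. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 18(7):356–369, 1972.

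[11] Y. Liu and S. Koenig. Existence and finiteness conditions for risk-sensitive planning: Results and conjectures. In *Proceedings of UAI*, 2005. arXiv:1207.1391.

[12] P. Mandl. Estimation and control in Markov chains. *Advances in Applied Probability*, 6(1):40–60, 1974.

[13] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[14] U. G. Rothblum. Multiplicative Markov decision chains. *Mathematics of Operations Research*, 9(1):6–24, 1984.

[15] X. Su, J. Grand-Clément, and M. Petrik. Risk-averse total-reward MDPs with ERM and EVaR. arXiv:2408.17286, 2024.
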